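# The Price of Volatile Arms: An Exact Time–Approximation Trade-off for Dynamic Probabilistic Maximum Coverage Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Probabilistic Maximum Coverage (PMC) problem models network tasks in which $K$ of $n$ nodes are selected to cover a target set $V$ through unreliable edges. In the dynamic PMC bandit, the parameters are unknown and nodes join and leave over time. Existing algorithms compete with a $1-1/e$ fraction of the optimum by scanning all available nodes in every round. We determine what can be achieved without this scan. Let $\alpha_0=1$ and $\alpha_{k+1}=1-\alpha_k e^{1/\alpha_k-2}$, so that $\alpha_1=1-1/e$, $\alpha_2\approx0.584$, and $\alpha_k\downarrow1/2$. Up to factors polynomial in $K$, $|V|$ and logarithms, we show for every $k\ge1$ that: (i) ratio $\alpha_k-\epsilon$ is attainable in time $n^{1/k}$ per round and per availability change, with regret polylogarithmic in the horizon; (ii) under the Strong Exponential Time Hypothesis, any oracle with ratio $\alpha_{k+1}+\epsilon$ needs time $n^{1/k-o(1)}$. The best ratio at time $n^\gamma$ is therefore exactly $\alpha_{\lceil1/\gamma\rceil}$. Under two non-uniform hardness assumptions, the same limit holds for every learner with polynomial regret. The results also settle this trade-off for fully dynamic maximum coverage.**

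***Index Terms*—Probabilistic maximum coverage, combinatorial bandit, volatile arms, dynamic algorithms, fine-grained complexity**

## I. Introduction

Many network decisions reduce to choosing a few unreliable providers that together reach as many targets as possible. The probabilistic maximum coverage (PMC) problem [1] describes them with a bipartite graph between candidate nodes $L$ and targets $V$. A selected node covers each target with some probability, and the decision-maker selects at most $K$ nodes to maximize the expected covered weight.

In mobile crowdsensing, for example, $L$ contains the registered participants and $V$ the locations to be sensed. The organizer must learn how reliable the participants are while they keep signing in and out. Dai et al. [2] formulate this as a dynamic PMC bandit with volatile arms. They give variance-aware algorithms with small regret against $1-1/e$ times the best currently available reward.

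### A. Volatile Arms and the Cost of Each Round

The factor $1-1/e$ appears for computational reasons: the greedy algorithm attains it [3], and improving it is NP-hard [4]. With a fixed action set, greedy only needs to be rerun when the estimates change appreciably. With volatile arms, a single arrival or departure can make the current solution obsolete. The algorithms of [2] solve the problem afresh in every round, so their per-round time is at least linear in $n=|L|$.

When the candidate pool is much larger than the budget and the target set, this scan dominates the computation. This raises the question of which benchmark a faster learner can compete with.

Dynamic submodular maximization gives ratio $1/2-\epsilon$ with update time polylogarithmic in $n$ [5]–[7]. Chen and Peng [8] show that exceeding $1/2$ takes polynomially many value queries. Their bound concerns black-box submodular functions, so it does not restrict algorithms that can read a coverage graph. To our knowledge, for coverage under node arrivals and departures, no ratio above $1/2$ was known in truly sublinear time, and $1-1/e$ had not been ruled out.

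### B. Our Contributions

This article closes that gap at every polynomial time scale (Table I).

**(1) Algorithm Design:** We propose a Layered Sample-and-Filter Oracle (LSFO). With $k$ layers, it maintains ratio $\alpha_k-\epsilon$ in time about $n^{1/k}$ per change (Theorem 1).

**(2) Regret Analysis:** We build a bandit algorithm, LSFB, on this oracle. It has the same time exponent, and its $(\alpha_k-\epsilon)$-regret is $O(\epsilon^{-2}n|V|\log^2(n|V|T))$ (Theorem 2).

**(3) Matching Lower Bounds:** Under the Strong Exponential Time Hypothesis (SETH), every ratio and every exponent of LSFO is optimal (Theorem 3). In particular, an oracle with ratio $1-1/e$ needs almost linear time per change. Under non-uniform assumptions, the bound extends to arbitrary learners (Theorem 4).

TABLE I: Best ratio at time $n^\gamma$ per change. Optimality is conditional.

| $\gamma$ | $1$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $\to0$ |
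|---|---|---|---|---|---|
| Ratio | $0.6321$ | $0.5838$ | $0.5619$ | $0.5492$ | $\frac12+(\frac14+o(1))\gamma$ |

## II. System Model

We use the model of [2] with a cardinality budget and volatile nodes. The base arms are the edges $(u,v)\in L\times V$ and the targets $v\in V$. In every round they draw fresh Bernoulli outcomes with unknown means $\mu_{uv}$ and $\mu_v$, where a missing edge has mean $0$. The edge outcomes are mutually independent and independent of the target outcomes. The expected reward of $S\subseteq L$ is

$$r(S)=\sum_{v\in V}\mu_v\Big(1-\prod_{u\in S}(1-\mu_{uv})\Big).$$

**Volatile Arms:** At round $t$, the nodes $A_t\subseteq L$ are available. The agent is given $A_1$ and is afterwards told which nodes arrive or depart. Each such event is a *change*, and $C$ is the total number of changes. The *schedule* $(A_t)_{t\le T}$ is arbitrary but oblivious, meaning that it is fixed before the interaction.

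**Feedback and Regret:** The agent plays $S_t\subseteq A_t$ with $|S_t|\le K$. It observes the edges incident to $S_t$ and the outcome of every covered target. This is the probabilistic feedback of [2]. Semi-bandit feedback with known weights is a special case, since the agent can simulate the target outcomes. With $\mathrm{OPT}_t$ denoting the best feasible expected reward at round $t$, the $\alpha$-regret is

$$Reg_\alpha(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t-r(S_t)\big).$$

**Running Time:** We count RAM operations, with unit-cost arithmetic on probabilities. The notation $O^*$ hides factors polynomial in $K$, $|V|$, $\log n$ and $\log T$. A procedure has *update exponent* $\gamma$ if, for some constant $c\ge1$, its expected total time is

$$O^*\big(n^c+(T+C)\,n^\gamma\big).$$

An *oracle* is a procedure that is also given the means.

## III. Algorithm Design

We first design an oracle for known means and then add learning. Both use the sequence

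$$\alpha_0=1,\qquad \alpha_{k+1}=1-\alpha_k\,e^{1/\alpha_k-2}.\tag{1}$$

### A. Layered Sample-and-Filter Oracle (LSFO)

For $x\in\mathbb R_{\ge0}^L$, let $|x|=\sum_ux_u$, and define the Poisson relaxation [9]

$$F(x)=\sum_{v\in V}\mu_v\Big(1-\prod_{u}\big(1-\mu_{uv}(1-e^{-x_u})\big)\Big).$$

LSFO replaces the budget by a price $\tau$ per unit of mass and builds $x=x^1+\dots+x^k$ in layers. We write $x^{\le j}=x^1+\dots+x^j$.

Layer $j$ approximately maximizes $\alpha_{k-j}F(x^{\le j})-\tau|x^j|$ over a random sample of its candidate pool $P_j$. The sample is sparse enough that it probably loses no node before the layer is rebuilt. Nodes that remain worth their price pass to the next pool, which is rebuilt more often.

Let $\eta\le1/14$ be an accuracy parameter, and let $\zeta\in(0,1]$ be a lower bound on the nonzero values $r(\{u\})$. Set

$$B=\lceil n^{1/k}\rceil,\qquad Q=\lceil2K^2/\eta^3\rceil,\qquad \mathcal P=\{e^{i\eta}:i\in\mathbb Z\}\cap[\eta\zeta/K,\;e^\eta|V|].$$

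The sampling rates are $\rho_j=\eta/(k|\mathcal P|B^{k-j})$ for $j<k$, and $\rho_k=1$.

**Algorithm 1** LSFO. Steps 1–3 run separately for every price $\tau\in\mathcal P$.

1. **Initialize:** Set $P_1\leftarrow A_1$ and call REBUILD$(1),\dots,$ REBUILD$(k)$.
2. **On the $i$-th change:** Add the arriving node to $P_1,\dots,P_k$, or remove the departing node from them. Then, for $j=1,\dots,k$, call REBUILD$(j)$ if $B^{k-j}$ divides $i$.
3. **REBUILD$(j)$:**
   - Put each node of $P_j$ into a sample $R$ independently with probability $\rho_j$. Set $x^j\leftarrow0$. Below, $g_u$ is the current value of $\alpha_{k-j}\,\partial_uF(x^{\le j})$.
   - Make moves until none applies or $Q$ have been made. A move either adds $\eta$ to $x^j_u$ for some $u\in R$ with $g_u>e^{2\eta}\tau$, or subtracts $\eta$ from some positive $x^j_u$ with $g_u<e^{-2\eta}\tau$.
   - If $Q$ moves were made, call the layer *saturated* and set $P_{j+1}\leftarrow\emptyset$. Otherwise set $P_{j+1}\leftarrow\{u\in P_j:g_u>e^{2\eta}\tau\}$.
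4. **Output at round $t$:**
   - Let $r_{\max}=\max_{u\in A_t}r(\{u\})$, maintained with a heap. If no available node has positive value, return $\emptyset$. Otherwise let $\tau_0$ be the smallest price that is at least $\eta r_{\max}/K$.
   - Find the smallest price $\tau'\ge\tau_0$ whose vector $x'$ has $|x'|\le K$. If $\tau'=\tau_0$, set $\bar x=x'$. Otherwise let $\bar x$ be the convex combination of $x'$ and the vector of the preceding price that has $|\bar x|=K$.
   - Make $K$ independent draws, each giving node $u$ with probability $\bar x_u/K$ and nothing with the remaining probability. Return the drawn nodes that are available.

### B. Bandit Algorithm (LSFB) for Dynamic PMC

LSFO requires inputs that do not depend on its own random choices. LSFB ensures this by learning only in separate *survey* rounds. Let $N_u$ be the number of surveys in which $u$ was played, and $N_v$ the number in which $v$ was covered.

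**Algorithm 2** LSFB

1. **Initialize:** Set all estimates $\hat\mu$ to $0$. Start LSFO on $\hat\mu$ with $\zeta=T^{-2}$.
2. In each round, forward the availability changes to LSFO.
3. With probability $1-\eta$, play the output of LSFO and ignore the feedback.
4. Otherwise, survey the set $E_t$ of the $\min\{K,|A_t|\}$ available nodes with the smallest $N_u$, and record the feedback.
   - When $N_u$ reaches a power of two, set $(\hat\mu_{uv})_{v}$ to the empirical means. Report this to LSFO as the departure of $u$ and the arrival of a new copy.
   - When $N_v$ reaches a power of two, set $\hat\mu_v$ to the empirical mean and restart LSFO.

## IV. Performance Analysis

We state the results and their key lemmas here. Complete proofs are in the Appendix.

### A. Analysis Preliminaries

**Property 1** (Ratio Sequence)**.** *The sequence $\alpha_k$ decreases to $1/2$, with $\alpha_k=\frac12+\frac{1+o(1)}{4k}$. Moreover,*

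$$\max_{\Delta\ge0}\;e^{-\Delta}(1-\alpha_k+\alpha_k\Delta)=1-\alpha_{k+1},\tag{2}$$

*and the maximum is attained at $\Delta=2-1/\alpha_k$.*

**Property 2** (Poisson Relaxation)**.** *There are weights $\lambda_Z\ge0$, for $Z\subseteq L$, such that*

$$r(S)=\sum_Z\lambda_Z\,\mathbb I\{S\cap Z\ne\emptyset\},\qquad F(x)=\sum_Z\lambda_Z\big(1-e^{-x(Z)}\big),$$

*where $x(Z)=\sum_{u\in Z}x_u$. In particular, $F$ is concave and nondecreasing. If $|x|\le K$, then $K$ independent draws from $x/K$ have expected reward at least $F(x)$.*

### B. Performance Guarantee of LSFO

*1) Main Result:*

**Theorem 1.** *For $k\ge1$ and $\eta\le1/14$, LSFO returns in every round a feasible set with*

$$\mathbb E\,r(S_t)\ge(\alpha_k-7\eta)\,\mathrm{OPT}_t.$$

*Its expected total time is $O^*(n+T+Cn^{1/k})\cdot\mathrm{poly}(k,1/\eta,\log(1/\zeta))$. The means of a node are needed only when it arrives, and $n$ only needs to bound the number of simultaneously available nodes.*

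*2) Proof Analysis:* Different optimal nodes are filtered out at different layers. The following inequality handles every such pattern at once.

**Lemma 1** (Layered Coverage Inequality)**.** *For all $x^1,\dots,x^k\ge0$, every $S\subseteq L$, and every assignment of layers $j(u)\in\{1,\dots,k\}$ to the nodes of $S$,*

$$F(x^{\le k})\ge\alpha_kr(S)+\sum_{j=1}^k\alpha_{k-j}\langle\nabla F(x^{\le j}),x^j\rangle-\sum_{u\in S}\alpha_{k-j(u)}\,\partial_uF(x^{\le j(u)}).$$

The stopping rule of REBUILD makes the first sum at least about $\tau|x|$ and the second at most about $\tau K$. Mixing two adjacent prices makes these terms cancel.

*3) Discussions:* Taking $k=2$ gives ratio $0.583$ with update exponent $1/2$. Since the time is polynomial in $k$ and $1/\eta$, taking $k=\lceil\log_2n\rceil$ gives ratio $\frac12+\Omega(1/\log n)$ with update exponent $0$.

### C. Performance Guarantee of LSFB

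*1) Main Result:*

**Theorem 2.** *Fix $k\ge1$ and $\epsilon\in(0,1/2)$, and let $\eta=\epsilon/14$. LSFB has expected total time $O^*(n+(T+C)n^{1/k})$, and*

$$Reg_{\alpha_k-\epsilon}(T)=O\big(\epsilon^{-2}\,n|V|\log^2(2n|V|T)\big).$$

*2) Proof Analysis:* The least surveyed nodes control the estimation error of every feasible action. Let $\hat r$ be the reward under the current estimates. Let $H_t=\sum_{u\in E_t}1/(N_u+1)$, with $E_t$ and the counts taken at the start of round $t$.

**Lemma 2** (Reward Estimation)**.** *Let $\Lambda=2\eta^{-1}\ln(4n|V|T^2)$. At each round $t$, with probability at least $1-1/T$, every feasible $S$ satisfies*

$$|\hat r(S)-r(S)|\le3\eta\,r(S)+4\Lambda|V|H_t.$$

*3) Discussions:* The regret bound involves neither $K$, the reward gaps, nor the triggering probabilities, because the slack $\epsilon$ pays for exploration.

For a fixed action set, only $O(n\log T)$ changes reach the oracle. LSFB with $k=1$ then attains $1-1/e-\epsilon$ in total time $O^*(n^2+T)$. The loss in Table I is thus caused by volatility.

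### D. Optimality of the Trade-off

*1) Main Results:* We use SETH [10] in its randomized form. It states that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of $N$-variable CNF formulas is decidable with bounded error in time $O(2^{(1-\delta)N})$.

**Theorem 3.** *Assume SETH. Let $k\ge1$, $0\le\gamma<1/k$ and $\epsilon,\beta>0$. No oracle with update exponent $\gamma$ satisfies, in every round,*

$$\Pr\big[r(S_t)\ge(\alpha_{k+1}+\epsilon)\,\mathrm{OPT}_t\big]\ge\beta.$$

*This holds even if all means are $0$ or $1$, $K$ and $|V|$ are $n^{o(1)}$, and the schedule is known in advance.*

A learner with small regret may fail in some rounds, so Theorem 3 does not apply to it directly. For learners we use two non-uniform assumptions. Call two binary vectors *orthogonal* if they have no common $1$.

- **(A1)** For every $c$ and all large $s$, some set of $s$ binary vectors of dimension $\lceil(\log_2s)^{3/2}\rceil$ has no data structure of $s^c$ words that decides, in time $s^{1-1/c}$, whether a given vector is orthogonal to a member. This is a form of the curse-of-dimensionality conjecture for partial match [11].
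- **(A2)** For every $c$ and all large $s$, SAT on inputs of length $s$ has no circuit of size $s^c$.

**Theorem 4.** *Assume (A1) and (A2). Let $k\ge1$, $0\le\gamma<1/k$, $\epsilon>0$ and $c\ge1$. No learner with update exponent $\gamma$ has $Reg_{\alpha_{k+1}+\epsilon}(T)\le(nK|V|)^c\,T^{1-1/c}$ on all instances, even if it is given the means.*

*2) Proof Analysis:* We encode a search problem so that a query determines a region of targets, called its *window*. If the search has a solution, suitable nodes partition the window. Otherwise, every node meets the window in almost the same proportion as a random set would.

The standard reduction [12], based on the protocol of [13], only provides a set *contained* in the window. That set covers too little to give a tight ratio. We obtain a partition by masking the protocol's message as in Schnorr's zero-knowledge protocol [14]. Nesting $k$ windows, with densities given by the maximizers in (2), then yields $\alpha_{k+1}$.

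*3) Discussions:* An expected ratio of $\alpha_{k+1}+\epsilon$ implies ratio $\alpha_{k+1}+\epsilon/2$ with probability at least $\epsilon/2$. Hence, for every $\gamma\in(0,1)$, the supremum of the ratios attainable with update exponent $\gamma$ is exactly

$$\alpha_{\lceil1/\gamma\rceil}.$$

This holds for oracles under SETH, and for learners with polynomial regret under (A1) and (A2). The trade-off is a step function: time $n^{0.99}$ gives no better ratio than time $\sqrt n$.

## V. Applications for Dynamic PMC

### A. Mobile Crowdsensing

Participants are nodes, locations are targets with known weights, and feedback is semi-bandit. Theorem 2 applies to any participation process that is independent of the organizer's random choices and the sensing outcomes. Under SETH, Theorem 3 shows that even polynomial-time indexing of the participants cannot preserve ratio $1-1/e$ at truly sublinear cost per sign-in or sign-out.

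### B. Online Content Delivery

Servers are nodes and users are targets, whose consumption is observed only after a successful delivery. Theorem 2 covers this feedback under externally caused failures and maintenance.

These conclusions are asymptotic and concern pools much larger than $K$ and $|V|$. We have not optimized the hidden polynomial, and we report no experiments. The channel allocation application of [2] has a different action structure and is not covered.

## VI. Related Work

PMC bandits were introduced in [1]. Variance-aware analyses [2], [15], [16] reduce the dependence of the regret on $K$, while solving an offline problem in every round. Tzeng et al. [17] obtain sublinear per-round time for matroid semi-bandits with linear rewards and a fixed action set.

The closest work is by Chen and Peng [8]. For black-box submodular functions, they prove a polynomial query bound above $1/2$ and a linear one at $0.584$, which agrees with our $\alpha_2$. We prove that this constant is attainable for coverage, and that the barrier persists for explicit graphs. We also determine all subsequent steps. Peng [18] proves SETH-hardness for dynamic coverage when edges change, whereas our hard graph is fixed. Recent work studies recourse under insertions [19] and dynamic unconstrained maximization [20].

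Our algorithm uses the Poisson relaxation [9], sampling followed by filtering [21], [22], and the mixing of two Lagrangian solutions [23]. Stage-dependent concave programs were used for batched matching in [24]. Nested hard instances appear in [8], [25], [26], and [26] combines them with Feige's set systems, as we do. The passage from SAT to orthogonal vectors is due to Williams [27]. The main new ingredients are Lemma 1 and the exact partition in Lemma 3.

## VII. Conclusion

We determined how the attainable approximation ratio for dynamic PMC depends on the time spent per availability change. The algorithms are unconditional, and their optimality rests on the stated complexity assumptions. Open directions include schedules that react to the agent's actions, general submodular rewards, and a proof of Theorem 4 from SETH alone.

## APPENDIX

### A. Facts and Proofs of the Properties

**Fact 1** ([4], in the form of [28])**.** *For every $\epsilon_0>0$, a polynomial-time algorithm maps a CNF formula $\varphi$ to a set $Y$, a family $\mathcal F$ of subsets of $Y$, and an integer $h$, with the following guarantee. If $\varphi$ is satisfiable, then $h$ members of $\mathcal F$ cover $Y$. Otherwise, for every $s$, any $s$ members cover at most a fraction $1-e^{-s/h}+\epsilon_0$ of $Y$.*

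The cited form has the bound $1-(1-1/h)^s+\epsilon$ for $s\le c_0h$, with arbitrary constants $c_0,\epsilon>0$. Larger $s$ is trivial once $e^{-c_0}\le\epsilon_0$. We may take $h$ large, since otherwise exhaustive search decides $\varphi$. We call a subfamily *exceptional* if it exceeds the bound in Fact 1. Such a subfamily certifies that $\varphi$ is satisfiable.

**Fact 2** (Sparsification [29])**.** *For every fixed width and every $\delta>0$, an $N$-variable CNF formula can be written, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ CNF formulas on the same variables, each with $O(N)$ clauses.*

*Proof of Property 1.* The map $f(\alpha)=1-\alpha e^{1/\alpha-2}$ fixes $1/2$. Its derivative $(1/\alpha-1)e^{1/\alpha-2}$ lies in $[0,1)$ on $(1/2,1]$, so $\alpha_k\downarrow1/2$. Since $f(\frac12+s)=\frac12+s-4s^2+O(s^3)$, the increments of $1/(\alpha_k-\frac12)$ tend to $4$. Eq. (2) follows by differentiation. ∎

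*Proof of Property 2.* Let $Z_v$ be the random set of nodes whose edge to $v$ succeeds, and put $\lambda_Z=\sum_v\mu_v\Pr[Z_v=Z]$. Both identities follow from the independence of the edges. The draws hit $Z$ with probability $1-(1-x(Z)/K)^K\ge1-e^{-x(Z)}$. ∎

### B. Proof of Lemma 1

By Property 2, it suffices to treat a single $Z$ with weight one. Write $\Delta_i=x^i(Z)$, $a_i=\alpha_{k-i}$ and $z_i=e^{-(\Delta_1+\dots+\Delta_i)}$, with $z_0=1$. Then

$$F(x^{\le k})=1-z_k,\qquad\langle\nabla F(x^{\le i}),x^i\rangle=z_i\Delta_i,\qquad\partial_uF(x^{\le i})=z_i\,\mathbb I\{u\in Z\}.$$

Since $a_i\le1$, we have $z_i(1+a_i\Delta_i)\le z_{i-1}$. Hence, for $0\le j\le k$,

$$z_k+\sum_{i>j}a_iz_i\Delta_i\le z_j.\tag{3}$$

If $S\cap Z=\emptyset$, the lemma is (3) with $j=0$.

Otherwise take $u\in S\cap Z$ and let $j=j(u)$. Eq. (2) gives

$$(1-a_i)z_i+a_iz_i\Delta_i\le(1-a_{i-1})z_{i-1}.$$

Applying (3), and then this inequality for $i=j,\dots,1$, we obtain

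$$z_k+\sum_{i=1}^ka_iz_i\Delta_i-a_jz_j\le(1-a_j)z_j+\sum_{i\le j}a_iz_i\Delta_i\le1-a_0=1-\alpha_k.$$

The remaining nodes of $S$ only lower the right side of the lemma. ∎

### C. Proof of Theorem 1

**Step 1: Progress of a move.** By Property 2, $\partial_uF(x)=\sum_{Z\ni u}\lambda_Ze^{-x(Z)}$. Changing $x_u$ by $s$ therefore multiplies $\partial_uF$ by $e^{-s}$.

Consider the objective $\alpha_{k-j}F(x^{\le j})-\tau|x^j|$. An upward move increases it by at least $\eta\tau(e^\eta-1)$, and a downward move by at least $\eta\tau(1-e^{-\eta})$. Both quantities are at least $\eta^2\tau/2$.

Rebuilding a layer also rebuilds all deeper layers, so $x^{\le j}$ is unchanged since the last call to REBUILD$(j)$. We sum the gains over the layers, using $\alpha_{k-j}\le1$ and the monotonicity of $F$. For $x=x^{\le k}$, this gives

$$F(x)\ge\tau|x|+\frac{K^2\tau}{\eta}\,\mathbb I\{\text{some layer is saturated}\}.\tag{4}$$

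The largest price is at least $|V|\ge\partial_uF$. Its vector is thus zero, so $\tau'$ exists.

**Step 2: One price.** Fix a round and write $\mathrm{OPT}$ for its optimum, so that $r_{\max}\le\mathrm{OPT}\le Kr_{\max}$. We claim that for every $\tau\ge\tau_0$,

$$F(x)\ge\alpha_k\mathrm{OPT}+e^{-2\eta}\tau|x|-e^{2\eta}\tau K.\tag{5}$$

If some layer is saturated, this follows from (4), because $K^2\tau/\eta\ge Kr_{\max}$.

Otherwise $P_1=A_t$, and $P_{k+1}=\emptyset$ because $\rho_k=1$. For $u\in A_t$, let $j=j(u)$ be the first index with $u\notin P_{j+1}$. The node $u$ has not arrived since the last call to REBUILD$(j)$. Indeed, for $j<k$ such an arrival would have put it in $P_{j+1}$, and layer $k$ is rebuilt after every change. Thus $u$ was in $P_j$ during that call and was filtered out, which means

$$\alpha_{k-j}\,\partial_uF(x^{\le j})\le e^{2\eta}\tau.$$

The stopping rule also gives $\alpha_{k-j}\langle\nabla F(x^{\le j}),x^j\rangle\ge e^{-2\eta}\tau|x^j|$ for every $j$. Lemma 1, applied to an optimal set, now proves (5).

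**Step 3: Departures.** Call the round *intact* if, for every price and layer, no node of the latest sample has departed since it was drawn. For $j<k$, fewer than $B^{k-j}$ nodes have departed since that draw. These nodes are fixed by the schedule, and each was sampled with probability at most $\rho_j$. By a union bound, the round is intact with probability at least $1-\eta$. In that case all vectors are supported on $A_t$.

**Step 4: Mixing.** Assume that the round is intact. If $\tau'=\tau_0$, then $\tau'K\le e^\eta\eta\,\mathrm{OPT}$, and (5) gives $F(\bar x)\ge(\alpha_k-2\eta)\mathrm{OPT}$.

Otherwise let $\tau=e^{-\eta}\tau'$, whose vector $x$ has $|x|>K$. Property 2, concavity and (4) give

$$\mathrm{OPT}\ge F(Kx/|x|)\ge KF(x)/|x|\ge\tau K.$$

Now average (5) for $\tau$ and $\tau'$ with the weights that define $\bar x$. Since $|\bar x|=K$, concavity gives

$$F(\bar x)\ge\alpha_k\mathrm{OPT}-(e^{3\eta}-e^{-2\eta})\tau K\ge(\alpha_k-6\eta)\mathrm{OPT}.$$

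By Property 2 and Step 3, $\mathbb E\,r(S_t)\ge(1-\eta)(\alpha_k-6\eta)\mathrm{OPT}\ge(\alpha_k-7\eta)\mathrm{OPT}$.

**Step 5: Running time.** Condition on $P_j$ and $x^{\le j-1}$ just before a call to REBUILD$(j)$ with $j<k$. The output $x^j$ is reached in at most $Q$ moves, so it is one of at most $(2n+1)^Q$ fixed vectors. Each such vector determines a set $\{u\in P_j:g_u>e^{2\eta}\tau\}$, and the set of an unsaturated output is disjoint from $R$.

Let $\Gamma=(Q+1)\ln(2n+1)$. A fixed set with more than $\Gamma/\rho_j$ nodes is disjoint from $R$ with probability at most $e^{-\Gamma}$. Hence $|P_{j+1}|>\Gamma/\rho_j$ has probability at most $1/(2n+1)$. Including later arrivals, we have at all times

$$\mathbb E|P_{j+1}|\le\Gamma/\rho_j+1+B^{k-j}.$$

Suppress the polynomial factors allowed in the theorem. Together with $|P_1|\le B^k$, this shows $\mathbb E|P_j|=O^*(B^{k-j+1})$ for every $j$. All vectors have at most $kQ$ nonzero entries, so evaluating $g_u$ takes time $O^*(1)$. REBUILD$(j)$ therefore takes expected time $O^*(B^{k-j+1})$, and it is called once per $B^{k-j}$ changes. Initialization takes time $O^*(n)$, and each output takes time $O^*(1)$. ∎

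### D. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Whether an arm is observed is independent of its current outcome, so its successive samples are i.i.d. Let $\ell=\ln(4n|V|T^2)$. We apply Bernstein's inequality with a union bound over at most $2n|V|$ arms and $T$ sample sizes. With probability at least $1-1/T$, every empirical mean of $s$ samples satisfies

$$|\hat\mu-\mu|\le\sqrt{2\mu\ell/s}+\frac{2\ell}{3s}\le\eta\mu+\frac{\ell}{\eta s}.$$

An arm with count $N\ge1$ has an estimate based on $s\ge(N+1)/2$ samples. Hence $|\hat\mu-\mu|\le\eta\mu+\Lambda/(N+1)$, which is also true for $N=0$.

Fix a feasible $S$ and order its nodes. By the choice of $E_t$, we have $\sum_{u\in S}1/(N_u+1)\le H_t$. For a target $v$, let $z=1-\prod_{u\in S}(1-\mu_{uv})$, and let $\hat z$ be its estimate. Telescoping gives

$$|\hat z-z|\le\sum_{u\in S}|\hat\mu_{uv}-\mu_{uv}|\prod_{u'\in S,\,u'<u}(1-\mu_{u'v})\le\eta z+\Lambda H_t.$$

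Every recorded success of $(u,v)$ also increased $N_v$. Thus $\hat\mu_{uv}\le2N_v/(N_u+1)$, and so $\hat z\le2N_vH_t$. Consequently,

$$|\hat\mu_v\hat z-\mu_vz|\le\mu_v|\hat z-z|+\eta\mu_v\hat z+\frac{\Lambda\hat z}{N_v+1}\le3\eta\mu_vz+4\Lambda H_t.$$

Summing over $v$ proves the lemma. ∎

*Proof of Theorem 2.* Condition on the survey decisions and survey feedback before round $t$. These determine the input of LSFO and are independent of its random choices, so Theorem 1 applies to $\hat r$. On the event of Lemma 2, the conditional expectation of $r(S_t)$ is at least

$$\frac{(1-\eta)(1-3\eta)}{1+3\eta}(\alpha_k-7\eta)\mathrm{OPT}_t-8\Lambda|V|H_t\ge(\alpha_k-14\eta)\mathrm{OPT}_t-8\Lambda|V|H_t.$$

The complementary events contribute at most $|V|$ to the regret in total.

Round $t$ is a survey with probability $\eta$, independently of $H_t$, and a survey increments every count appearing in $H_t$. Therefore

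$$\eta\,\mathbb E\sum_tH_t=\mathbb E\sum_{t\text{ is a survey}}H_t\le n(1+\ln T).$$

This proves the regret bound.

For the running time, $E_t$ is maintained with a heap, and each round creates at most $2K$ additional changes. There are at most $|V|(1+\log_2T)$ restarts, each costing $O^*(n)$. ∎

### E. The Hard Instances

Fix $k$ and $\epsilon_0$. The construction takes a formula $\varphi$ and lists $B_1,\dots,B_k$ of vectors in $\{0,1\}^{d^2}$. Let $q\in(d^2,2d^2]$ be prime and let $\mathbb F=\mathbb F_q$. In this subsection, $o(1)$ refers to $d\to\infty$.

**Queries.** View $a\in\{0,1\}^{d^2}$ as a $d\times d$ matrix. Let $\tilde a(\theta)\in\mathbb F^d$ be the vector of polynomials of degree less than $d$ that equals column $i$ at $\theta=i$, for $i=1,\dots,d$.

A *claim* is a polynomial of degree less than $2d$ that vanishes at $1,\dots,d$. There are $q^d$ claims. Since $q>d$, the polynomial $\langle\tilde a,\tilde b\rangle$ is a claim if and only if $a$ and $b$ are orthogonal. A *query* is a pair $(a,\psi)$ in which $\psi$ is a claim. A vector $b$ *answers* this query if $\langle\tilde a,\tilde b\rangle=\psi$.

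**Windows and tiles.** Let $\Omega=\mathbb F\times\mathbb F\times\mathbb F^d\times\mathbb F$. For $I\subseteq\mathbb F$, the *window* of a query is

$$W=\{(\theta,\chi,z,w)\in\Omega:\ \langle\tilde a(\theta),z\rangle-\chi\psi(\theta)-w\in I\}.$$

It has density $|I|/q$ in $\Omega$. The *tiles* of a vector $b$ are the sets

$$\{(\theta,\;\chi,\;s+\chi\tilde b(\theta),\;g(\theta)):\ \theta,\chi\in\mathbb F\},$$

where $s\in\mathbb F^d$ and $g$ is a polynomial of degree less than $d$. Each tile has $q^2$ points, and the tiles do not depend on the query.

**Lemma 3** (Tiling)**.** *If $b$ answers the query, then some tiles of $b$ partition $W$. Otherwise, for every tile of $b$, the fraction of its points that lie in $W$ is within $2d/q$ of $|I|/q$.*

*Proof.* On the tile indexed by $(s,g)$, the expression defining $W$ equals

$$\langle\tilde a(\theta),s\rangle-g(\theta)+\chi\big(\langle\tilde a(\theta),\tilde b(\theta)\rangle-\psi(\theta)\big).\tag{6}$$

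Suppose that $b$ answers the query. For each $(s,i)\in\mathbb F^d\times I$, take $g=\langle\tilde a,s\rangle-i$. Then (6) equals $i$, so the tile lies in $W$. A point of $W$ lies in exactly one of these tiles: it determines $s=z-\chi\tilde b(\theta)$, and $i$ is the value of the expression defining $W$.

Otherwise, the coefficient of $\chi$ in (6) vanishes for fewer than $2d$ values of $\theta$. For every other $\theta$, (6) is uniform on $\mathbb F$ when $\chi$ is uniform. ∎

**Nested windows.** For $j\le k$, fix $I_j\subseteq\mathbb F$ of size $\lfloor q(2-1/\alpha_{k+1-j})\rfloor$, and put $\delta_j=|I_j|/q$. Put $\delta_{k+1}=1$. Given one query for each level $j\le k$, let $W_j$ be its window with respect to $I_j$.

For a uniform point $\xi\in\Omega^k$ and $j\le k+1$, define

$$U_j=\{\xi_i\notin W_i\text{ for all }i<j\},\qquad y^*=\sum_{j=1}^{k+1}\delta_j\,\mathbb I\{U_j\},\qquad \pi_j=\mathbb E[e^{-y^*}\mid U_j].$$

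The *depth* of $\xi$ is the largest $j$ for which $U_j$ holds. It equals $j$ with probability $\delta_j\Pr[U_j]$. The numbers $\Pr[U_j]$ and $\pi_j\ge e^{-k-1}$ do not depend on the queries.

The quantities $\pi'_j=e^{\delta_1+\dots+\delta_{j-1}}\pi_j$ satisfy $\pi'_{k+1}=1/e=1-\alpha_1$ and

$$\pi'_j=e^{-\delta_j}\big(\delta_j+(1-\delta_j)\pi'_{j+1}\big).$$

By Property 1 and backward induction, $\pi'_j=1-\alpha_{k+2-j}+o(1)$. In particular,

$$\mathbb E[1-e^{-y^*}]=\alpha_{k+1}+o(1).\tag{7}$$

**Blocks.** An extra coordinate lets us choose the size of the sets at each level. Let

$$D_j=q^2|\Omega|^{k-j}\lceil q\pi_j\rceil\ \ (j\le k),\qquad D_{k+1}=\lceil q\pi_{k+1}\rceil,\qquad D=\prod_jD_j.$$

Give $\Xi=\Omega^k\times\{1,\dots,D\}$ the uniform measure. Below, $J$ ranges over a fixed partition of $\{1,\dots,D\}$ into $D_j$ equal parts, where $j$ is the level.

- For $j\le k$, a *level-$j$ block* is a set $\{(\xi_1,\dots,\xi_{j-1})\}\times\mathsf T\times\Omega^{k-j}\times J$, where $\mathsf T$ is a tile of a vector in $B_j$.
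- A *level-$(k+1)$ block* is a set $\{(\xi_1,\dots,\xi_k)\}\times J$.

A level-$j$ block has measure $\sigma_j=|\Omega|^{-k}/\lceil q\pi_j\rceil$. With $\sigma=|\Omega|^{-k}/q$, this gives

$$\sigma_j\pi_j=(1-o(1))\,\sigma\quad\text{for every }j.\tag{8}$$

Let $K_0=\sum_j\delta_j\Pr[U_j]/\sigma_j$. Each summand is an integer.

**The graph.** Let $(Y,\mathcal F,h)$ be obtained from $\varphi$ by Fact 1. The targets are $V=\Xi\times Y$, all with $\mu_v=1$. There is one node for each pair of a block and a member of $\mathcal F$, and it covers exactly their product, with probability one. The budget is $K=K_0h$.

A level-$j$ node is available if and only if its block lies in $U_j$. Thus the graph does not depend on the queries, and *changing the level-$j$ query affects only the availability of nodes at levels greater than $j$.*

For some $M=q^{O(d)}\mathrm{poly}(|\varphi|)$, we have $K,|V|\le M$. Level $j\le k$ has at most $|B_j|M$ nodes, and level $k+1$ has at most $M$.

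**Lemma 4** (Gap)**.** *Say that an action contains a* witness *if one of the following holds:*

- *for some $j\le k$, one of its level-$j$ nodes comes from a vector that answers the level-$j$ query;*
- *for some point of $\Xi$, its nodes whose blocks contain that point use an exceptional subfamily of $\mathcal F$.*

*Then:*

*(a) If $\varphi$ is satisfiable and every level-$j$ query is answered by a vector in $B_j$, then $\mathrm{OPT}=|V|$.*

*(b) Every feasible $S$ without a witness has $r(S)\le(\alpha_{k+1}+\epsilon_0+o(1))|V|$.*

*Proof.* (a) The points of depth $j$ can be partitioned into level-$j$ blocks that lie in $U_j$. This follows from Lemma 3 for $j\le k$ and is immediate for $j=k+1$. In total, $K_0$ blocks are used. Pair each of them with the $h$ sets that cover $Y$.

(b) For a point of $\Xi$, let $y$ be the number of nodes of $S$ whose blocks contain it, divided by $h$. No exceptional subfamily is used, so

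$$\frac{r(S)}{|V|}-\epsilon_0\le\mathbb E[1-e^{-y}]\le\mathbb E[1-e^{-y^*}]+\mathbb E[e^{-y^*}y]-\mathbb E[e^{-y^*}y^*],\tag{9}$$

where the second inequality is concavity.

Condition on the block of a level-$j$ node of $S$ with $j\le k$. Then $U_j$ holds, and the coordinates after the $j$-th are independent and uniform. By Lemma 3, the probability of $\xi_j\in W_j$ is within $2d/q$ of $\delta_j$. The mean of $e^{-y^*}$ on this block is therefore at most $\pi_j+2d/q$. On an available level-$(k+1)$ block, the mean is $\pi_{k+1}$. By (8),

$$\mathbb E[e^{-y^*}y]\le\frac Kh\max_j\sigma_j\Big(\pi_j+\frac{2d}q\Big)\le(1+o(1))K_0\sigma.$$

On the other hand,

$$\mathbb E[e^{-y^*}y^*]=\sum_j\delta_j\Pr[U_j]\,\pi_j=(1-o(1))K_0\sigma.$$

The last quantity is at most one, so $K_0\sigma=O(1)$. Substituting these estimates and (7) into (9) proves (b). ∎

### F. Proof of Theorem 3

Suppose that such an oracle exists, with constant $c$ in its time bound. Let $\varphi$ have $N$ variables and $O(N)$ clauses. Choose $d=\Theta(\sqrt N)$ with $d^2$ at least the number of clauses, and let $\epsilon_0=\epsilon/2$. Then $M=2^{o(N)}$.

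The *vector* of a partial assignment has a $1$ for each clause that the assignment does not satisfy, and is padded with zeros. Two assignments to complementary sets of variables jointly satisfy $\varphi$ if and only if their vectors are orthogonal.

Let $\nu=\lfloor N/(2ck)\rfloor$. Let $B_j$ list the vectors of all assignments to the last $(k+1-j)\nu$ variables. The graph then has $n=2^{k\nu+o(N)}$ nodes.

**The schedule.** We run $k$ nested loops. Loop $1$ ranges over the assignments to the first $N-k\nu$ variables. Each later loop ranges over the extensions of the current assignment to $\nu$ further variables. Every loop also ranges over all claims. The level-$j$ query consists of the vector of the assignment in loop $j$ and the claim in loop $j$. Each iteration of the innermost loop is one round.

Loop $j$ advances $2^{N-(k+1-j)\nu+o(N)}$ times in total. Each advance affects only the deeper levels, which have $2^{(k-j)\nu+o(N)}$ nodes. Hence

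$$T+C\le2^{N-\nu+o(N)},$$

and the schedule can be generated within the same time bound.

**Correctness.** If $\varphi$ is unsatisfiable, no query is answered and no subfamily is exceptional. By Lemma 4(b), for large $N$, every output has reward below $(\alpha_{k+1}+\epsilon)|V|$.

If $\varphi$ is satisfiable, then in some round all loops follow one satisfying assignment and carry the corresponding claims. By Lemma 4(a), the output of that round has reward at least $(\alpha_{k+1}+\epsilon)|V|$ with probability at least $\beta$.

**Running time.** Each output can be evaluated in time $2^{o(N)}$. We stop the oracle at $2/\beta$ times its expected time bound, and repeat the procedure $O(1/\beta)$ times. This decides $\varphi$ with bounded error in time

$$2^{N/2+o(N)}+2^{N-(1-k\gamma)\nu+o(N)}\le2^{(1-\delta)N+o(N)},\qquad\delta=\frac{1-k\gamma}{2ck}>0.$$

The constant $\delta$ does not depend on the clause width or density. Applying Fact 2 with $\delta/2$, and reducing the error by repetition, contradicts SETH. ∎

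### G. Proof of Theorem 4

Suppose that such a learner exists. Put $\epsilon_0=\epsilon/4$, $\beta=\epsilon/(12(k+1))$ and $\delta=(1-k\gamma)/(2k)$. We choose constants in the following order: $\kappa>0$ small, an integer $c_1$ large, and $c_2$ larger still. Then we let $\nu\to\infty$ and put $s_j=2^{(k+1-j)\nu}$.

**Step 1: Hard inputs.** Let $B_j$ be a set of $s_j$ vectors given by (A1) for a constant greater than both $c_2$ and $1/\delta$. Call a vector *positive* if it is orthogonal to a member of $B_j$. A *finder* is a deterministic data structure with $2^{c_2\nu}$ words and query time $s_j^{1-\delta}$ that attempts to return such a member.

There is a nonempty set $\mathcal H_j$ of positive vectors on which every finder succeeds for less than a $\beta$ fraction. Otherwise, we could repeatedly apply a finder to the positive vectors not yet solved. Since the dimension is $O(\nu^{3/2})$, a total of $O(\nu^{3/2}/\beta)$ finders would solve all of them. Running these finders and verifying their outputs would contradict (A1).

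The same argument, with (A2), gives a nonempty set $\mathcal H_0$ of satisfiable formulas of length $\lceil2^{\kappa\nu}\rceil$. Every circuit of size $2^{c_2\nu}$ finds an exceptional subfamily for less than a $\beta$ fraction of them.

**Step 2: The environment.** Draw $\varphi$ uniformly from $\mathcal H_0$. Pad all vectors to a common dimension $d^2=O(\nu^{3/2})$ and build the graph of Appendix E. Then $M\le2^{O(\kappa)\nu}$ and $n\le2^{(k+O(\kappa))\nu}$. Let $T=2^{c_1\nu}$.

For each $j\le k$, divide the rounds into *$j$-phases* of length $2^{(k-j)\nu}$. At the start of each $j$-phase, independently draw $a$ uniformly from $\mathcal H_j$. The level-$j$ query becomes $(a,\langle\tilde a,\tilde b\rangle)$, where $b$ is the first member of $B_j$ orthogonal to $a$.

By Lemma 4(a), $\mathrm{OPT}_t=|V|$ in every round. Moreover, $C\le T2^{O(\kappa)\nu}$. For large $c_1$, the regret is at most $\epsilon T/4$. Given the queries, simulating the learner and the environment takes expected time at most $T2^{(k\gamma+O(\kappa))\nu}$.

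**Step 3: The learner finds witnesses.** At a uniformly random round, the expected reward is at least $(\alpha_{k+1}+3\epsilon/4)|V|$. The reward therefore exceeds $(\alpha_{k+1}+\epsilon/2)|V|$ with probability at least $\epsilon/4$. In that case the action contains a witness, by Lemma 4(b). There are $k+1$ types of witness, so one type occurs with probability at least $3\beta$.

Suppose that this type is an exceptional subfamily. Stop the simulation at $1/\beta$ times its expected time bound, which loses probability at most $\beta$. By averaging, fix all randomness except $\varphi$. For large $c_2$, the result is a circuit of size at most $2^{c_2\nu}$ that succeeds on a $2\beta$ fraction of $\mathcal H_0$. This is a contradiction.

Suppose instead that the witness answers the level-$j$ query, and consider the $j$-phase containing the random round. Discard the runs in which the total time, or the time spent in this phase, exceeds $1/\beta$ times its expectation. The success probability is still at least $\beta$. By averaging, fix all randomness except the vector $a$ drawn for this phase. The state of the simulation at the start of the phase is then fixed.

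Store this state together with the graph, the other queries, and the learner's remaining random bits. For large $c_2$, this takes at most $2^{c_2\nu}$ words. On input $a$, try each of the $q^d$ claims in turn. For each claim, simulate the phase within its time limit, writing to scratch memory, and inspect the actions for a vector orthogonal to $a$. For small $\kappa$, this takes time

$$2^{(k-j+k\gamma+O(\kappa))\nu}\le s_j^{1-\delta}.$$

We have obtained a finder that succeeds on at least a $\beta$ fraction of $\mathcal H_j$, which is again a contradiction. ∎
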